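# Learning arbitrary photonic states with static linear optics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows based on passive linear optics and photon counting predict low-degree observables efficiently, but have had no comparable guarantee for global properties such as fidelities. We show that ancillary single photons remove this limitation. One fixed interferometer, fed with an unknown $n$-photon state and $O(n^2)$ single photons, reproduces a Haar-random measurement of the entire $n$-photon Hilbert space, to any fixed moment order and accuracy. It uses no nonlinearity, feed-forward or reconfiguration. Its shadows are exactly unbiased and have variance $O(\operatorname{tr}O^2)$ for every observable $O$, so the fidelity with any pure state can be estimated from a constant number of copies. We also prove a matching lower bound, valid even with entangled ancillas and feed-forward. With $A$ ancillary photons and more than $2(n+A)$ signal modes, the optimal size of a shadow that predicts arbitrary fidelities is $\exp[\Theta(n^2/(n+A))]$, up to constant factors. Applications include optimal non-adaptive tomography and, with one added laser pulse, shadows of coherences between photon numbers.

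## I. Introduction

The first question asked of a newly prepared quantum state is how close it is to the intended one. For qubits, shadow tomography [1] and classical shadows [2] answer it without reconstructing the state. A Haar-random or random Clifford measurement gives an unbiased estimate of any observable $O$ with variance at most $3\operatorname{tr}O^2$ [2]. The fidelity with any pure target can thus be estimated from a number of copies independent of the system size.

The measurements readily available for photons are much weaker: a passive interferometer followed by photon-number resolving (PNR) detectors. Thomas, Chabaud and Emeriau [3] developed and demonstrated classical shadows for this hardware, and proposed using it to characterize the states of a universal photonic computer. Their sample bound for an observable of degree $d$ on $m$ modes scales as $m^{3d}$. The projector onto an $n$-photon state generally has degree $n$, so the bound is exponential for fidelities.

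The inverse channel of this protocol [4] and the second moments of random interferometers [5, 6] are now known in closed form, but interferometers do not form even a 2-design on two or more photons. A fixed interferometer with vacuum ancillas can be informationally complete [7, 8], which by itself does not make it sample-efficient. Efficient guarantees cover structured targets, such as Gaussian transformations of Fock states [9] or, for fermions, Slater determinants [10]. For arbitrary targets, the only sample-efficient route known to us is to build a universal computer using feed-forward [11].

Here we show that a static linear-optical device suffices if it is also supplied with single photons, and we determine how many it needs. Without ancillary photons, certifying some states takes exponentially many copies, however the interferometers are chosen. With order $n^2$ of them, one fixed interferometer performs as well as a Haar-random measurement. Our upper and lower bounds have matching exponents, up to a constant, throughout the intermediate range.

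We draw on several earlier ideas. Measuring ancillas to generate a random basis was proposed for interacting simulators in [12, 13], and free-fermion circuits form designs when doped with interacting gates [14]. Ancillary photons are known to improve Bell measurements [15, 16]. Particle-reduced purities govern the second moments in [5, 6], and our passage from these purities to higher moments is a quantitative form of the fourth moment phenomenon of Nualart and Peccati [17]. Earlier limitations on optical measurements include no-go results for exact discrimination [18] and data hiding against Gaussian detection [19]. Our hard instances resemble those used against non-adaptive single-qubit measurements in [20].

## II. Photon-assisted classical shadows

**Background.** The space of $n\ge1$ photons in $m$ modes is $\mathcal H_m^n=\mathrm{Sym}^n(\mathbb C^m)$, of dimension $D=\binom{n+m-1}{n}$. We write $P$ for the projector from $(\mathbb C^m)^{\otimes n}$ onto it and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. An interferometer with vacuum in its unused inputs applies the same isometry to every photon.

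For a pure $n$-photon state $\tau$, let $\tau^{(k)}$ be the reduced state of $k$ particles and let $p_k(\tau)=\|\tau^{(k)}\|_2^2$. Then $p_k=p_{n-k}$ and $p_0=1$. Sources, interferometers and detectors are ideal throughout.

**Protocol.** The device depends on $m$, on a moment order $t\ge3$, and on the number $A\ge0$ of ancillary single photons. We take $A$ to be a multiple of four, since rounding down only changes constants. There are two stages.

1. The ancillary photons are divided into groups of four, and each group enters the Bell-state generator of [21, 22]. Each photon meets a balanced beam splitter. The four reflected modes pass through the $4\times4$ Hadamard interferometer and are counted. The transmitted modes continue *whatever the outcome*.

2. Let $\mu_1$ be a finitely supported distribution on $\mathbb C^m$ whose moments of bidegree at most $(t,t)$ in $(x,\bar x)$ are those of a standard complex Gaussian vector. Let $\mu_2$ be such a distribution on $\mathbb C^A$ for bidegree $(2,2)$. The $m$ signal modes and $A$ transmitted modes enter the interferometer
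$$
V=\sum_{x,y}\sqrt{\mu_1(x)\mu_2(y)}\;|x,y\rangle\,(x\oplus y)^\dagger ,\tag{1}
$$
whose output modes, labelled by pairs of atoms $(x,y)$, are counted.

The moment conditions give $V^\dagger V=\mathbb I$. By Tchakaloff's theorem [23], the expectations of a $d$-dimensional space of real integrable functions containing the constants can be matched using at most $d$ atoms. Hence $\binom{m+t}{t}^2\binom{A+2}{2}^2$ output modes suffice. No component depends on a detection event, so the two stages form a single fixed interferometer of polynomial size.

The counts $h$ in the first stage identify a pure state $\chi$ of $\nu\le A$ transmitted photons. The second stage detects $L=n+\nu$ photons, which we list in uniformly random order as $(x_1,y_1),\dots,(x_L,y_L)$. We call $z=(h,y_1,\dots,y_L)$ the *setting* and the $m\times L$ matrix $X=(x_1\cdots x_L)$ the *outcome*.

For $S\subseteq[L]$ with $|S|=n$, let $|1_S\rangle\in\mathcal H_L^n$ have one photon in each mode of $S$. Put $y_{S^c}=\bigotimes_{j\notin S}y_j$ and
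$$
c_S=\binom Ln^{-1/2}\langle\chi|y_{S^c}\rangle,\qquad
w=\sum_S|c_S|^2,\qquad
\tau=\frac1{\sqrt w}\sum_Sc_S|1_S\rangle,\qquad
\phi=\frac{X^{\otimes n}\tau}{\sqrt{n!}} .\tag{2}
$$
The law of the setting does not depend on the input $\rho$. Given the setting, the device performs the measurement $\{\mu_1^{\otimes L}(X)\,|\phi\rangle\langle\phi|\}_X$ (Lemma 1). The snapshot is
$$
\hat\rho=\sum_{k=0}^n\frac{(-1)^{n-k}}{k!}\binom nk\,
P\Big(X^{\otimes k}\tau^{(k)}X^{\dagger\otimes k}\otimes\mathbb I^{\otimes(n-k)}\Big)P .\tag{3}
$$

Finally, we discard runs in which $\tau$ is too weakly entangled. With $\lambda=(t+1)^t$, define
$$
\Delta(\tau)=\sum_{1\le k\le n/2}\binom nk\lambda^k\sqrt{p_k(\tau)},\qquad
\bar\Delta=16\sqrt{\exp\!\Big(\frac{128\lambda^2n^2}{n+A}\Big)-1}.\tag{4}
$$
Given $\gamma\in(0,1/2]$, a run is *accepted* if $\Delta(\tau)\le\bar\Delta/\gamma$. Our sample counts include the discarded runs.

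**Sample complexity.** The main guarantee depends neither on the number of modes nor on the degree of the observable.

**Theorem 1 (Sample complexity of photon-assisted shadows).** *There is an absolute constant $C$ with the following property. Take $t=3$, $\gamma=1/2$ and any $m,n,A$. For every state $\rho$ on $\mathcal H_m^n$, a run is accepted with probability at least $1/2$. Conditioned on acceptance, for every Hermitian $O$,*
$$
\mathbb E\,\hat\rho=\rho,\qquad
\mathbb E\big[\operatorname{tr}(O\hat\rho)^2\big]\le C\,e^{Cn^2/(n+A)}\,\|O\|_2^2 .\tag{5}
$$
*In particular, if $A\ge n^2$, then $O(\max_i\|O_i\|_2^2\,\varepsilon^{-2}\log(2T/\delta))$ copies suffice to estimate the expectations of $T$ observables $O_i$ within $\varepsilon$, with failure probability at most $\delta$.*

The underlying reason is that the measurement approaches the Haar-random one. The latter can be written as $\{|g\rangle\langle g|\}$, with $g$ a standard complex Gaussian vector in $\mathcal H_m^n$. Its $t$-th moment is $t!\,\Pi_t$, where $\Pi_t$ projects onto $\mathrm{Sym}^t(\mathcal H_m^n)$.

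**Theorem 2 (Haar-random measurement from static linear optics).** *For every $t\ge3$ there is a constant $C_t$ with the following property. Let $0<\epsilon\le1/2$, $\gamma=\epsilon$ and $A\ge C_tn^2/\epsilon^6$. A run is accepted with probability at least $1-\epsilon$, and every accepted setting satisfies*
$$
(1-\epsilon)\,t!\,\Pi_t\;\preceq\;\mathbb E_{X\sim\mu_1^{\otimes L}}\,|\phi\rangle\langle\phi|^{\otimes t}\;\preceq\;(1+\epsilon)\,t!\,\Pi_t .\tag{6}
$$
*For $t=3$, the right-hand side of (5) can then be replaced by $(3+\epsilon)\|O\|_2^2$.*

Without ancillas, $\tau=|1,\dots,1\rangle$ and $\phi$ is a symmetrized product of $n$ random vectors. With ancillas, the detectors cannot tell which $n$ photons came from the signal, so $\phi$ is a coherent sum of many such products. Appendix B shows that its coefficient vector $\tau$ is highly entangled. Appendix C shows that this makes the moments of $\phi$ nearly Gaussian.

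**Optimality.** The lower bounds apply to a much larger class of devices. An *$A$-photon receiver* acts on one copy of $\rho$ and an arbitrary ancillary state with at most $A$ photons in any finite number of modes. It applies interferometers and destructive photon counting, and it may choose later interferometers according to earlier counts.

**Theorem 3 (Lower bounds).** *Let $n\ge2$, $r=n+A$ and $m>2r$. Suppose that a protocol measures $N$ copies with $A$-photon receivers. Suppose also that, for all pure states $\psi$ and $\rho$ on $\mathcal H_m^n$, it estimates $\langle\psi|\rho|\psi\rangle$ within $1/3$ with probability at least $2/3$.*

1. *If the receivers are chosen in advance, possibly at random, and $\psi$ is revealed after the measurements, then $N\ge\frac13e^{n^2/(50r)}$.*
2. *If the receivers may also depend on the outcomes from earlier copies, then $N=\Omega(r^{-1/3}e^{n^2/(150r)})$.*
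3. *If the receivers may depend on both $\psi$ and earlier copies, but each uses a Fock-basis ancilla, at most $M$ modes and no feed-forward, then $N=\Omega(M^{-3/2}e^{n^2/(100r)})$.*

The proof is in Appendix D. Theorem 1 and part 1 give the trade-off stated in the abstract. For $m\ge n^2$, shadows of constant size predict all fidelities if and only if $A=\Omega(n^2)$. Shadows of size polynomial in $n$ do so if and only if $A=\Omega(n^2/\log n)$. Part 3 with $A=0$ shows that no choice of interferometers or post-processing makes the architecture of [3] efficient for all targets.

**Time complexity.** Up to normalization, each $c_S$ is a permanent of order $A$. The full snapshot can be computed in $2^{O(n+A)}\operatorname{poly}(D)$ arithmetic operations. For global observables, the protocol is therefore efficient in copies and optical resources, but we do not claim efficient classical post-processing. The same data still give observables of constant degree with polynomial sample and time complexity (Appendix E).

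## III. Applications

**Application 1: Fidelity estimation.** With $A\ge n^2$, the fidelities with any $T$ pure states can be estimated within $\varepsilon$ from $O(\varepsilon^{-2}\log 2T)$ copies. The targets may be boson sampling states, interacting Bose–Hubbard ground states or outputs of a universal photonic computer. They may be chosen after the experiment, independently of its outcomes.

**Application 2: Optimal tomography.** With $A\ge n^2$, a state of rank at most $k$ can be learned to trace distance $\varepsilon$ from $O(Dk^2/\varepsilon^2)$ copies. This is the optimal order among all non-adaptive single-copy measurements, optical or not [25, 26].

To prove the upper bound, take a $1/2$-net, in Hilbert–Schmidt norm, of the Hermitian operators of rank at most $2k$ and unit norm. It can be chosen with $e^{O(Dk)}$ elements [27]. By Theorem 1, $O(Dk/\xi^2)$ copies estimate all of them within $\xi$. Output any state $\sigma$ of rank at most $k$ that agrees with these estimates within $\xi$. The net element closest to $(\rho-\sigma)/\|\rho-\sigma\|_2$ gives $\|\rho-\sigma\|_2/2\le2\xi$. Hence $\|\rho-\sigma\|_1\le4\sqrt{2k}\,\xi$, and we take $\xi=\Theta(\varepsilon/\sqrt k)$.

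**Application 3: Coherences between photon numbers.** The shadows of [3] see only the blocks of $\rho$ with fixed photon number. Suppose now that $\rho$ is any state with at most $n$ photons. One coherent pulse, serving as the phase reference, and $O(n^4)$ single photons give an unbiased snapshot of all of $\rho$. Its variance is at most an absolute constant times $\|O\|_2^2$, for every observable $O$ on $\bigoplus_{k\le n}\mathcal H_m^k$. The proof is in Appendix E.

## IV. Discussions

Single photons, one fixed interferometer and photon counting achieve the sample guarantees of global random measurements. The required number of ancillary photons is quadratic, and for a non-adaptive shadow protocol neither entangled ancillas nor feed-forward lowers that order.

The particular interferometer (1) is not essential. A Haar-random interferometer with polynomially many modes produces nearly the same statistics as its Gaussian version, and needs only threshold detectors in the second stage (Appendix E).

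Our results are asymptotic: the constants and mode counts we prove are far too large for present devices. Tolerance to loss and partial distinguishability remains open, as does the existence of a variant with fast post-processing for structured targets. Theorem 3 also leaves room for fewer ancillary photons in two cases: when $m\ll n^2$, and when the receiver both knows the target and uses feed-forward.

# Appendix

**Contents.** A. Background. B. The measurement performed by the device. C. Moments and variance of the estimator. D. Lower bounds. E. Extensions.

## Appendix A: Background

**Notations.** We set $r=n+A$, so that $L\le r$. The symbol $\mathbb E_X$ denotes expectation over independent columns $x_j\sim\mu_1$. The symbol $\mathbb E_0$ denotes expectation over $h$, with its physical probability $q_h$, and then over independent $y_j\sim\mu_2$. Plain $\mathbb E$ refers to the experiment. For multi-indices, $|\boldsymbol k|=\sum_ik_i$ and $\boldsymbol k!=\prod_ik_i!$.

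**Tensor networks.** Contracting two tensors along all their shared indices gives a tensor whose Hilbert–Schmidt norm is at most the product of theirs. Iterating gives the *network inequality*: if every index joins two distinct tensors, the full contraction is bounded in modulus by the product of their norms.

**Wick's formula.** If $X$ has independent standard complex Gaussian entries, then
$$
\mathbb E\big[X^{\otimes s}BX^{\dagger\otimes s}\big]=\sum_{\sigma\in S_s}\operatorname{tr}(\sigma^{-1}B)\,\sigma .\tag{A1}
$$
Here permutations act on tensor factors, and each $\sigma$ represents one pairing of the factors $X$ with the factors $\bar X$.

## Appendix B: The measurement performed by the device

### 1. Settings and outcomes

**Lemma 1.** *The setting has probability $q_h\,w\prod_j\mu_2(y_j)$, independently of $\rho$. Given the setting, the outcome has probability $\mu_1^{\otimes L}(X)\langle\phi|\rho|\phi\rangle$.*

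*Proof.* By linearity, take $\rho=|\psi\rangle\langle\psi|$. The signal and the ancilla occupy disjoint modes, so their joint state in first quantization is
$$
\Xi=\binom Ln^{-1/2}\sum_{|S|=n}\psi_S\otimes\chi_{S^c},
$$
where subscripts indicate particle positions. Photon counting followed by random ordering is the same as measuring each particle in the mode basis. With $g_j=x_j\oplus y_j$, the ordered list therefore has probability
$$
\prod_j\mu_1(x_j)\mu_2(y_j)\;\big|\langle\Xi|g_1\otimes\cdots\otimes g_L\rangle\big|^2
$$
given $h$. The amplitude equals $\sum_Sc_S\langle\psi|x_S\rangle=\sqrt w\,\langle\psi|\phi\rangle$, because $X^{\otimes n}|1_S\rangle=\sqrt{n!}\,Px_S$. Finally, $\mathbb E_X\,x_Sx_{S'}^\dagger=\delta_{SS'}\mathbb I$ gives $\mathbb E_X|\phi\rangle\langle\phi|=P$. Summing over $X$ proves both claims. ∎

Settings with $w=0$ never occur. We set $w^2p_k(\tau)=0$ for them.

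### 2. A closed form for the purities

For a pure $\nu$-photon state $\chi$, define
$$
G_\chi(u)=\sum_{i=0}^\nu\binom\nu i^2p_i(\chi)\,u^i(1-u)^{\nu-i},\qquad 0\le u\le1 .
$$

**Lemma 2.** *For fixed $\chi$, independent $y_j\sim\mu_2$ and $0\le k\le n$,*
$$
\mathbb E_y\big[w^2p_k(\tau)\big]=\sum_{i=0}^\nu\frac{\binom\nu i^2p_i(\chi)}{\binom L{k+i}}
=(L+1)\int_0^1u^k(1-u)^{n-k}G_\chi(u)\,du .\tag{B1}
$$

*Proof.* The tensor $\sqrt w\,\tau$ has entry $c_S/\sqrt{n!}$ at each ordering of $S$, and vanishes at repeated indices. Thus
$$
w^2p_k(\tau)=\binom nk^{-2}\sum c_{I\cup J}\,\bar c_{I'\cup J}\,c_{I'\cup J'}\,\bar c_{I\cup J'} .
$$
The sum runs over $|I|=|I'|=k$ and $|J|=|J'|=n-k$, with $I\cup I'$ disjoint from $J\cup J'$. The number of such quadruples with $|I\setminus I'|=a$ and $|J\setminus J'|=b$ is
$$
\frac{L!}{(k-a)!\,a!^2\,(n-k-b)!\,b!^2\,(\nu-a-b)!}.
$$

Number the four factors from left to right. Each $y_j$ occurs with bidegree at most $(2,2)$, so Wick's rule applies. An index in $I'\setminus I$ joins factors 1 and 4, and an index in $I\setminus I'$ joins factors 2 and 3. An index in $J'\setminus J$ joins factors 1 and 2, and an index in $J\setminus J'$ joins factors 3 and 4. Each of the $\nu-a-b$ indices outside all four sets contributes either the pairing $(14)(23)$ or the pairing $(12)(34)$.

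If $i-a$ of these last indices take the first pairing, the four copies of $\chi$ contract to $p_i(\chi)$. There are $\binom{\nu-a-b}{i-a}$ such choices. The coefficient of $p_i(\chi)$ is therefore
$$
\binom nk^{-2}\binom Ln^{-2}L!\,
\sum_a\frac1{(k-a)!\,a!^2\,(i-a)!}\;
\sum_b\frac1{(n-k-b)!\,b!^2\,(\nu-i-b)!}.
$$
By Vandermonde's identity, the two sums equal
$$
\frac{(k+i)!}{k!^2\,i!^2}\qquad\text{and}\qquad\frac{(L-k-i)!}{(n-k)!^2\,(\nu-i)!^2}.
$$
The coefficient reduces to $\binom\nu i^2/\binom L{k+i}$. The integral form follows from $\binom L\ell^{-1}=(L+1)\int_0^1u^\ell(1-u)^{L-\ell}du$. ∎

### 3. The ancillary state

For unprocessed single photons, $p_i(\chi)=1/\binom\nu i$ and $G_\chi\equiv1$. The ratio of (B1) to its value at $k=0$ is then $1/\binom nk$, however many photons are added. The purpose of the first stage is to make $G_\chi$ decay away from the endpoints.

**Lemma 3.** *Averaged over all outcomes of the first stage,*
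$$
\sum_hq_h\,G_\chi(u)=\Big(1-\frac{u(1-u)}8\Big)^{A/4}.\tag{B2}
$$

*Proof.* Expressing the reduced state through mode operators gives
$$
\binom\nu i^2p_i(\chi)=\sum_{|\boldsymbol k|=|\boldsymbol l|=i}\frac{|\langle\chi|\hat a^{\dagger\boldsymbol k}\hat a^{\boldsymbol l}|\chi\rangle|^2}{\boldsymbol k!\,\boldsymbol l!}.
$$
Consider a product of states of definite photon number on disjoint modes. These expectations then factorize, and they vanish unless each factor conserves photon number. Hence $G$ is multiplicative. The groups are independent, so it suffices to treat one group.

Let $\Gamma_{ij}=\langle\hat a_i^\dagger\hat a_j\rangle$ on the four transmitted modes, so that $\nu^2p_1=\|\Gamma\|_2^2$. Let $H$ be the Hadamard matrix, with entries $\pm1/2$.

*Zero, three or four photons detected.* The transmitted state is $|1,1,1,1\rangle$, a pure one-photon state or the vacuum. In each case $G=1$.

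*One photon detected.* The state is a signed uniform superposition of the four patterns with one empty mode. Here $\Gamma_{ii}=3/4$ and $|\Gamma_{ij}|=1/4$ for $i\ne j$. Thus $9p_1=9p_2=3$, and again $G=1$.

*Two photons detected.* This has probability $3/8$, and $G=1+(\|\Gamma\|_2^2-2)u(1-u)$. A reflected pair $\{i,i'\}$ reaches detectors $j,l$ with amplitude proportional to $H_{ji}H_{li'}+H_{ji'}H_{li}$. Different reflected pairs leave orthogonal transmitted states, and each pair bunches with probability $\sum_j2|H_{ji}H_{ji'}|^2=1/2$. The following two cases therefore each have probability $3/16$.

- If $j=l$, the state is the uniform superposition of all six pairs, up to phase shifts. Then $\Gamma_{ii}=1/2$, the off-diagonal entries have modulus $1/3$, and $\|\Gamma\|_2^2=7/3$.
- If $j\ne l$, only two complementary pairs have nonzero amplitude, and their moduli are equal. This is a Bell state, with $\Gamma=\mathbb I/2$ and $\|\Gamma\|_2^2=1$.

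The average of $G$ is $1+\frac3{16}\big(\frac13-1\big)u(1-u)=1-\frac18u(1-u)$. ∎

### 4. Acceptance probability

**Lemma 4.** *We have $\mathbb E\,\Delta(\tau)\le\bar\Delta$. Consequently, a run is accepted with probability at least $1-\gamma$.*

*Proof.* Let $k\le n/2$. Lemmas 2 and 3, together with $L+1\le2r$, give
$$
\mathbb E_0[w^2p_k]\le2r\int_0^1u^k(1-u)^{n-k}e^{-Au(1-u)/32}\,du .
$$
The interval $[1/2,1]$ contributes no more than $[0,1/2]$. On the latter, the integrand is at most $u^ke^{-ru/64}$. Hence
$$
\mathbb E_0[w^2p_k]\le256\,k!\,(64/r)^k .
$$
The physical law of the setting has density $w$ with respect to $\mathbb E_0$, by Lemma 1. Therefore
$$
\mathbb E\sqrt{p_k}=\mathbb E_0\big[w\sqrt{p_k}\big]\le\sqrt{\mathbb E_0[w^2p_k]}\le16\sqrt{k!}\,(8/\sqrt r)^k .
$$
This step requires no lower bound on $w$, and hence no anticoncentration of permanents.

Put $\zeta=8\lambda n/\sqrt r$. Using $\binom nk\le n^k/k!$, and then Cauchy–Schwarz with weights $2^{-k}$, we obtain
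$$
\mathbb E\,\Delta\le16\sum_{k\ge1}\frac{\zeta^k}{\sqrt{k!}}\le16\sqrt{e^{2\zeta^2}-1}=\bar\Delta .
$$
Markov's inequality gives the acceptance probability. ∎

## Appendix C: Moments and variance of the estimator

Fix a setting. Since $\tau$ has no multiply occupied mode, the entries of $|\phi\rangle\langle\phi|$ and $\hat\rho$ have bidegree at most $(1,1)$ in each $x_j$. We may therefore treat $X$ as Gaussian when averaging products of at most $t$ of these operators.

### 1. From purities to higher moments

Divide $tn$ particles into $t$ blocks of size $n$. The *table* of $\sigma\in S_{tn}$ is the matrix $K$ whose entry $K_{ij}$ counts the particles sent from block $j$ to block $i$. Its rows and columns sum to $n$. Exactly $n!^{2t}/\prod_{ij}K_{ij}!$ permutations have table $K$, and they differ only by permutations within blocks. Equation (A1) gives
$$
\mathbb E_X|\phi\rangle\langle\phi|^{\otimes t}=\sum_KW_K\,\alpha_K\,R_K ,\tag{C1}
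$$
where, for any $\sigma$ with table $K$,
$$
W_K=\frac{n!^t}{\prod_{ij}K_{ij}!},\qquad
\alpha_K=\langle\tau^{\otimes t}|\sigma^{-1}|\tau^{\otimes t}\rangle,\qquad
R_K=P^{\otimes t}\sigma P^{\otimes t}.
$$
Call $K$ *trivial* if it is $n$ times a permutation matrix. Trivial tables have $W_K=\alpha_K=1$ and together contribute $t!\,\Pi_t$. Define
$$
\eta_t(\tau)=\sum_{K\text{ nontrivial}}W_K|\alpha_K| .
$$

**Lemma 5.** *With $\Delta_*=\max\{\Delta(\tau),\sqrt{\Delta(\tau)}\}$,*
$$
\eta_t(\tau)\le\big(t+(t+1)\Delta_*\big)^t-t^t .\tag{C2}
$$

*Proof.* In the network for $\bar\alpha_K$, bra $i$ shares $K_{ij}$ indices with ket $j$. Fix $\pi\in S_t$ and first contract each bra $i$ with ket $\pi(i)$. This produces a reduced state of Hilbert–Schmidt norm $p_{K_{i\pi(i)}}^{1/2}$. All remaining indices join distinct tensors, so
$$
|\alpha_K|\le\prod_ip_{K_{i\pi(i)}}^{1/2}\qquad\text{for every }\pi\in S_t .
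$$
By the Birkhoff–von Neumann theorem, $K/n$ is a convex combination of permutation matrices. Taking the corresponding geometric mean of these bounds yields
$$
W_K|\alpha_K|\le\prod_{i=1}^tf(K_{i1},\dots,K_{it}),\qquad
f(\boldsymbol k)=\frac{n!}{\boldsymbol k!}\prod_jp_{k_j}^{\,k_j/(2n)} .\tag{C3}
$$

We sum $f$ over all rows $\boldsymbol k$ with $|\boldsymbol k|=n$. We use $p_k\le1$ and, for $1\le k\le n/2$, the bound $\sqrt{p_k}\le\Delta\binom nk^{-1}\lambda^{-k}$ from (4). There are three kinds of rows.

*The largest entry is $n$.* There are $t$ such rows, each with $f=1$.

*The largest entry is $n-k$, with $1\le k\le n/2$.* The multinomial coefficients of these rows sum to at most $t\binom nk(t-1)^k$. Keeping only the largest entry, the product of purities in $f$ is at most
$$
\Big(\Delta\binom nk^{-1}\lambda^{-k}\Big)^{1-k/n}\le\Delta_*\binom nk^{-1}2^k\lambda^{-k/2},
$$
where we used $\binom nk^{k/n}\le2^k$. Since $\sqrt\lambda\ge4(t-1)$ for $t\ge3$, these rows contribute at most $t\Delta_*\sum_{k\ge1}2^{-k}=t\Delta_*$ in total.

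*All entries are below $n/2$.* The product of purities is at most
$$
\Delta\,\lambda^{-\sum_jk_j^2/n}\le\Delta\,\lambda^{-n/t}=\Delta\,(t+1)^{-n}.
$$
The multinomial coefficients sum to at most $t^n$, so these rows contribute at most $\Delta$.

A nontrivial table has at least one row of the second or third kind. Summing (C3) over such tables, and dropping the constraints on the columns, proves (C2). ∎

### 2. Variance of the estimator

A relative-error design bound does not directly give an unbiased estimator with a Hilbert–Schmidt variance bound. We obtain both properties from the fact that (3) is the Wick ordering of $|\phi\rangle\langle\phi|$.

**Lemma 6.** *For every setting $z$ and every Hermitian $O$,*
$$
\mathbb E[\hat\rho\mid z]=\rho,\qquad
\mathbb E\big[\operatorname{tr}(O\hat\rho)^2\mid z\big]\le\big(3+\eta_3(\tau)\big)\|O\|_2^2 .
$$

*Proof.* There are $\binom nk^2(n-k)!$ ways to form $n-k$ disjoint pairs $(X,\bar X)$ inside $|\phi\rangle\langle\phi|$. Replacing these pairs by their covariances always gives
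$$
\frac1{n!}P\big(X^{\otimes k}\tau^{(k)}X^{\dagger\otimes k}\otimes\mathbb I^{\otimes(n-k)}\big)P .
$$
Thus (3) is the sum over all partial pairings, with a sign $-1$ for each pair. In the Wick expansion of a product containing $\hat\rho$, a complete pairing with $j$ pairs internal to that factor receives the coefficient $\sum_i(-1)^i\binom ji=\delta_{j0}$. Replacing the $i$-th factor of (C1) by $\hat\rho$ therefore keeps exactly the tables with $K_{ii}=0$.

By Lemma 1, the conditional mean of $\operatorname{tr}(O\hat\rho)$ is $\mathbb E_X[\langle\phi|\rho|\phi\rangle\operatorname{tr}(O\hat\rho)]$. The only $2\times2$ table with $K_{22}=0$ is the swap. The mean is thus $\operatorname{tr}(O\rho)$.

The conditional second moment is
$$
\sum_{K:\,K_{22}=K_{33}=0}W_K\alpha_K\operatorname{tr}\big[R_K(\rho\otimes O\otimes O)\big],
$$
summed over $3\times3$ tables. The trivial tables contribute $\operatorname{tr}O^2+2\operatorname{tr}(\rho O^2)\le3\|O\|_2^2$.

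For any other table, first contract the $K_{11}$ indices that join $\rho$ to itself. This gives a reduced state, whose Hilbert–Schmidt norm is at most one. Neither copy of $O$ is joined to itself. The network inequality then bounds the trace in modulus by $\|O\|_2^2$, which proves the claim. ∎

### 3. Proofs of Theorems 1 and 2

Acceptance depends only on the setting, so Lemma 6 remains valid after conditioning on it. Lemma 4 gives both acceptance probabilities.

For Theorem 1, every accepted setting has $\Delta_*\le32e^{64\lambda^2n^2/r}$, with $\lambda=64$. Lemma 5 gives
$$
3+\eta_3\le(3+4\Delta_*)^3\le131^3\,e^{192\lambda^2n^2/r},
$$
which proves (5). The sample bound follows by applying median of means [2] to the accepted runs, with a Chernoff bound on their number.

For Theorem 2, take $C_t\ge128\lambda^2$. Since $e^s-1\le2s$ on $[0,1]$, we have $\bar\Delta\le256\lambda\epsilon^3/\sqrt{C_t}$. Every accepted setting then has $\Delta\le256\lambda\epsilon^2/\sqrt{C_t}$. For $C_t$ large enough, Lemma 5 gives $\eta_t\le\epsilon$.

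The difference between (C1) and $t!\,\Pi_t$ is Hermitian and supported on the range of $\Pi_t$. Its operator norm is at most $\eta_t$, because $\|R_K\|_\infty\le1$. This proves (6), and Lemma 6 gives the last assertion. ∎

## Appendix D: Lower bounds

### 1. Interference visible to one receiver

Refining a measurement can only help the protocol. We may therefore assume that every mode is eventually counted, and that a mixed ancilla is decomposed into pure states whose label is part of the record.

A complete record determines the ancilla $\chi$, the counts $\boldsymbol s$ and the total interferometer $U$ applied along that branch. Let $\varphi(U)$ denote the action of $U$ on Fock space. The measurement operator of the record is $|\phi_{\boldsymbol s}\rangle\langle\phi_{\boldsymbol s}|$, where $\phi_{\boldsymbol s}$ is proportional to the $n$-photon component of
$$
(\mathbb I\otimes\langle\chi|)\,\varphi(U)^\dagger|\boldsymbol s\rangle .
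$$
The state $\varphi(U)^\dagger|\boldsymbol s\rangle$ is created from the vacuum by $|\boldsymbol s|\le r$ creation operators. Their signal components span a space $E_{\boldsymbol s}\subseteq\mathbb C^m$, and
$$
\phi_{\boldsymbol s}\in\mathrm{Sym}^n(E_{\boldsymbol s}),\qquad\dim E_{\boldsymbol s}\le r .\tag{D1}
$$

Let $\Psi$ have all $n$ photons in mode $m$. Let $v$ be a uniformly random unit vector in the first $2r$ modes. Put $D'=\dim\mathcal H_{2r}^n$ and $\kappa=e^{-n^2/(50r)}$. For a receiver $\mathcal R$, define
$$
B_{\mathcal R}(v)=\sum_{\boldsymbol s}|\langle\phi_{\boldsymbol s}|\Psi\rangle|\,|\langle\phi_{\boldsymbol s}|v^{\otimes n}\rangle| ,
$$
where the sum runs over all records.

**Lemma 7.** *We have $0\le B_{\mathcal R}\le1$ and $\mathbb E_vB_{\mathcal R}(v)\le\kappa$.*

*Proof.* The first claim is Cauchy–Schwarz. Let $\phi'_{\boldsymbol s}$ be the projection of $\phi_{\boldsymbol s}$ onto $\mathcal H_{2r}^n$. By (D1), it lies in $\mathrm{Sym}^n(E)$ for some $r$-dimensional $E\subset\mathbb C^{2r}$.

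The projection of $v$ onto $E$ has squared length $b\sim\mathrm{Beta}(r,r)$, independent of its direction. Apply Cauchy–Schwarz to the direction only, and use $\mathbb E_v|v\rangle\langle v|^{\otimes n}=\mathbb I/D'$. This gives
$$
\mathbb E_v|\langle\phi_{\boldsymbol s}|v^{\otimes n}\rangle|\le\frac{\mathbb E\,b^{n/2}}{\sqrt{\mathbb E\,b^n}}\cdot\frac{\|\phi'_{\boldsymbol s}\|}{\sqrt{D'}} .
$$
Since $\mathbb E\,b^s=\prod_{j=r}^{2r-1}j/(j+s)$ and $2j+n\le5r$,
$$
\frac{(\mathbb E\,b^{n/2})^2}{\mathbb E\,b^n}=\prod_{j=r}^{2r-1}\Big(1-\frac{n^2}{(2j+n)^2}\Big)\le\kappa^2 .
$$
Completeness of the measurement gives $\sum_{\boldsymbol s}\|\phi'_{\boldsymbol s}\|^2=D'$ and $\sum_{\boldsymbol s}|\langle\phi_{\boldsymbol s}|\Psi\rangle|^2=1$. One more application of Cauchy–Schwarz finishes the proof. ∎

### 2. Proof of Theorem 3

For a unit vector $\Phi\in\mathcal H_{2r}^n$, the states $\psi_\pm=(\Psi\pm\Phi)/\sqrt2$ are orthogonal. Given the target $\psi_+$, the protocol distinguishes them with success probability at least $2/3$. The laws of its full records on these two inputs must therefore have total variation distance at least $1/3$. For a single use of a receiver, that distance is at most
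$$
\sum_{\boldsymbol s}|\langle\phi_{\boldsymbol s}|\Psi\rangle|\,|\langle\phi_{\boldsymbol s}|\Phi\rangle| .\tag{D2}
$$

*Part 1.* Take $\Phi=v^{\otimes n}$. Conditioned on the choice of receivers, the distance between the full records is at most $\sum_{i\le N}B_{\mathcal R_i}(v)$. Averaging over that choice and over $v$ gives $1/3\le N\kappa$.

*Hard states for parts 2 and 3.* Take independent copies $v_1,\dots,v_Q$ of $v$, and set
$$
\Sigma=\sum_jv_j^{\otimes n},\qquad\Phi=\Sigma/\|\Sigma\|,\qquad Z_{\mathcal R}=\sum_jB_{\mathcal R}(v_j).
$$
By phase invariance, $\|\Sigma\|^2$ has mean $Q$ and variance $Q(Q-1)/D'$. Since $D'\ge10$, Chebyshev's inequality shows that the event $\mathcal G=\{\|\Sigma\|^2\ge Q/4\}$ has probability at least $4/5$. On $\mathcal G$, the bound (D2) is at most $2Z_{\mathcal R}/\sqrt Q$. For each fixed receiver, Lemma 7 gives
$$
\mathbb E\,e^{Z_{\mathcal R}}\le\big(1+(e-1)\kappa\big)^Q\le e^{2Q\kappa}.\tag{D3}
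$$

*Part 2.* We bound the benefit of adaptivity by the information acquired, as in [28]. Run the protocol on $\psi_+$. Each copy lies in a fixed space of dimension $D'+1\le2^{3r}$. By Holevo's bound, the history before any round has mutual information at most $3Nr$ with $(v_1,\dots,v_Q)$.

The Donsker–Varadhan inequality states that $\mathbb E_\mu F\le D_{\rm KL}(\mu\|\mu')+\ln\mathbb E_{\mu'}e^F$. Apply it to the joint law of the history and the $v_j$, and to the product of the two marginals. With (D3), the receiver $\mathcal R_i$ used in round $i$ satisfies
$$
\mathbb E\,Z_{\mathcal R_i}\le3Nr+2Q\kappa .
$$
For fixed $v_j$, couple the two experiments until their first disagreement. The distance between the full records is then at most the sum of the one-round distances, averaged over histories generated by $\psi_+$. Multiplying by the indicator of $\mathcal G$ and averaging over the $v_j$ gives
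$$
\frac45\cdot\frac13\le\frac{2N}{\sqrt Q}\,(3Nr+2Q\kappa).
$$
For $Q=\lceil Nr/\kappa\rceil$, the right-hand side is at most $10\sqrt2\,N^{3/2}\sqrt{r\kappa}$. Hence $N=\Omega((r\kappa)^{-1/3})$.

*Part 3.* A receiver is now specified by $U\in\mathrm U(M)$ and one of at most $2^{M+A}$ ancillary patterns. Changing $U$ by $\theta$ in operator norm changes the output vector by at most $r\theta$. It therefore changes the output distribution by at most $r\theta$ in total variation.

Take $\theta=\sqrt\kappa/r$ and a $\theta$-net of $\mathrm U(M)$ with at most $(3/\theta)^{2M^2}$ elements. Together with the ancillary patterns, this gives $e^\Lambda$ receivers, where $\Lambda=O(M^3)$.

By (D3) and a union bound, all of them satisfy $Z_{\mathcal R}\le2Q\kappa+\Lambda+1$, except with probability $1/e$. Since $1/e+1/5<1$, some choice of the $v_j$ satisfies both this condition and $\mathcal G$. For that choice, every allowed receiver has one-round distance at most
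$$
\frac{2(2Q\kappa+\Lambda+1)}{\sqrt Q}+2\sqrt\kappa .
$$
Taking $Q=\lceil(\Lambda+1)/\kappa\rceil$ makes this $O(M^{3/2}\sqrt\kappa)$. The bound is uniform over receivers, so it holds however they are selected. Summing over the $N$ rounds proves the claim. ∎

## Appendix E: Extensions

### 1. Coherences between photon numbers

We prove the claim of Application 3. Append one mode in the coherent state $\sum_j\beta_j|j\rangle$ with mean photon number $4n^2$. Use the device of Theorem 1 for $m+1$ signal modes, with $A\ge25n^4$.

The total count reveals the number $s$ of photons in these $m+1$ modes. The corresponding unnormalized input is $F_s\rho F_s^\dagger$, where
$$
F_s=\sum_{k\le n}\beta_{s-k}\,\mathcal P_k\otimes|s-k\rangle
$$
and $\mathcal P_k$ projects onto $k$ photons. For the $n$ values $4n^2<s\le4n^2+n$, Stirling's formula gives $|\beta_{s-k}|^2=\Omega(1/n)$ for all $k\le n$. Thus $F_s$ has a left inverse $F_s^+$ with $\|F_s^+\|_\infty^2=O(n)$.

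Let $a_s\ge1/2$ be the acceptance probability for $s$ photons. It is known and independent of the state. On an accepted run with $s$ in the stated range, output
$$
\frac1{n\,a_s}F_s^+\,\hat\rho\,F_s^{+\dagger},
$$
and output zero otherwise. Each of the $n$ values of $s$ contributes $\rho/n$ to the mean, so the estimator is unbiased. Since $s^2\le A$, Theorem 1 bounds the second moment of the estimate of $O$ by a constant times
$$
n^{-2}\max_s\|F_s^{+\dagger}OF_s^+\|_2^2\le n^{-2}\max_s\|F_s^+\|_\infty^4\,\|O\|_2^2 .
$$
This is at most a constant times $\|O\|_2^2$. ∎

### 2. Low-degree observables

Using all runs, accepted or not, form
$$
Y_k=\sum_{j_1,\dots,j_k\text{ distinct}}\;\bigotimes_{i=1}^k\big(x_{j_i}x_{j_i}^\dagger-\mathbb I\big).
$$
For $g=x\oplus y$ drawn from $\mu_1\otimes\mu_2$, Wick's rule gives
$$
\mathbb E_g\big[(x_a\bar x_b-\delta_{ab})\,gg^\dagger\big]=|b\rangle\langle a|,\qquad
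\mathbb E_g\big[|x_a\bar x_b-\delta_{ab}|^2\,gg^\dagger\big]\preceq3\,\mathbb I ,
$$
where $a,b$ index the coordinates of $x$. The ordered record comes from a product measurement on the $L$ photons. Hence $\mathbb E\,Y_k=\frac{n!}{(n-k)!}\rho^{(k)}$, and each entry of $Y_k$ has second moment at most $3^kr^{2k}$. For fixed $k$, the reduced state $\rho^{(k)}$ can thus be estimated with polynomial sample and time complexity.

### 3. Haar-random interferometers

The proofs in Appendices B and C also apply when $\mu_1$ and $\mu_2$ are exactly Gaussian. Call this the Gaussian experiment. The next statement adapts the hiding argument of [24].

**Proposition 1.** *Let $d=m+A$ and $M\ge r+d$. In each run, replace $V$ by the first $d$ columns of a fresh Haar-random $U\in\mathrm U(M)$, and record $x\oplus y=\sqrt M\,V^\dagger|j\rangle$ for a photon detected in mode $j$. The record is within total variation distance $2r(r+d)^2/M$ of the Gaussian experiment. This remains true if every run with two photons in one second-stage detector is recorded as a failure.*

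*Proof.* Condition on $h$. The Haar-averaged output state is maximally mixed on $\mathcal H_M^L$. The probability of no collision is therefore
$$
\prod_{j=0}^{L-1}\frac{M-j}{M+j}\ge1-\frac{L^2}M .
$$
An $L\times d$ block $Z$ of $U$ has density [29]
$$
\pi^{-Ld}\prod_{j=1}^L\frac{(M-j)!}{(M-j-d)!}\;\det(\mathbb I-ZZ^\dagger)^{M-L-d}\qquad\text{on }\|Z\|_\infty<1 .
$$
The prefactor is at most $(M/\pi)^{Ld}$. For $s=L+d$ and $0\le u\le1$, we have $(1-u)^{M-s}e^{Mu}\le e^{s^2/M}$. Applying this to each eigenvalue of $ZZ^\dagger$ shows that the density of $\sqrt M\,Z$ is at most $e^{Ls^2/M}$ times the Gaussian density.

On collision-free runs, the record has this density multiplied by $M(M-1)\cdots(M-L+1)/M^L\le1$ and by the same Born factor as in the Gaussian experiment. The total variation distance is thus at most
$$
\frac{L^2}M+1-e^{-Ls^2/M}\le\frac{2r(r+d)^2}M .\qquad∎
$$

For an experiment with $N$ copies, taking $M\ge2Nr(r+d)^2/\delta$ therefore preserves the prediction guarantee of Theorem 1, with additional failure probability at most $\delta$.
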